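# A Short Convergence Proof for an Explicit Iteration for Equations of Hammerstein Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a real Hilbert space, let $F,K:H\to H$ be bounded monotone maps satisfying the range condition, and assume that $u+KFu=0$ is solvable. Chidume and Djitte proved that an explicit coupled iteration converges strongly to a solution, under conditions on its parameters that include a bound on the step sizes. We give a short, self-contained proof based on one elementary inequality and a running average of the iterates. No path of regularized solutions is constructed, and no theorem on the convergence of resolvents is used. The proof also weakens their slow-variation condition, which can be dropped when the regularization parameters are nonincreasing.

## 1. Introduction

Let $H$ be a real Hilbert space. A map $A:H\to H$ is *monotone* if
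$$\langle Ax-Ay,x-y\rangle\ge 0\qquad\text{for all }x,y\in H. \tag{1.1}$$
It is *bounded* if it takes bounded sets to bounded sets, and it satisfies the *range condition* if $I+sA$ is onto for every $s>0$. An equation of *Hammerstein type* has the form
$$u+KFu=0. \tag{1.2}$$
In the classical example [1], $K$ is an integral operator and $F$ is a superposition operator. Semilinear boundary value problems take this form once their linear part is inverted by a Green's function.

Brézis and Browder [2] approximated solutions of (1.2) by a Galerkin method. Chidume and Zegeye [3] introduced the second unknown $v=Fu$ and worked with the map $T(u,v)=(Fu-v,Kv+u)$. For bounded monotone $F$ and $K$ satisfying the range condition, Chidume and Djitte [4, Theorem 3.1] proved that
$$w_{n+1}=w_n-\lambda_n\big(Tw_n+\theta_n(w_n-w_1)\big) \tag{1.3}$$
converges strongly when (1.2) is solvable and the parameters are suitably chosen. For general monotone operators, this scheme goes back to Bruck [5] and to Bakushinskii and Polyak [6].

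The proofs in [4] and [5] share a plan, which is the simplest earlier route to the theorem that we know (see also Körnlein's account [7] of Bruck's proof). One first solves $Tz_\theta+\theta(z_\theta-w_1)=0$ for every $\theta>0$. One then proves that $z_\theta$ converges strongly as $\theta\to0$, for which [4] invokes a theorem of Reich [8]. Finally, one shows that $w_n$ tracks the moving point $z_{\theta_n}$. Recent analyses of (1.3) estimate the residual directly [9, 10], but they assume that the operator is Lipschitz. In continuous time, Cominetti, Peypouquet and Sorin [11] obtained strong convergence for a vanishing, nonintegrable regularization parameter of bounded variation.

The aim of this paper is to prove the theorem of [4] without the points $z_\theta$. We write down one estimate for $\|w_{n+1}-y\|^2$, with $y$ fixed, and use it three times. At a solution, it bounds the iterates. At an arbitrary $y$, it shows that a weak cluster point $p$ of their running averages is a zero of $T$. At $y=p$, it gives $w_n\to p$.

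The theorem involves a step-size bound $\lambda_n\le d_0\theta_n$ for $n\ge n_0$. As in the proof in [4], the index $n_0$ is fixed before the constant $d_0$. Remark 3.4 shows that the statement is false in the other order.

Several ingredients are borrowed. The invariant ball in Step 1 comes from [4]. Lemma 2.2 is Minty's argument [12], written out for $T$. Applying that argument to weighted averages is the method of Bruck's ergodic theorem [13]. Deducing strong convergence from information about weak cluster points is familiar from Halpern-type iterations and Tikhonov flows [11, 14]. The step we have not found in earlier work is Step 2, which treats the averages of (1.3) through the quantity (3.8).

## 2. Preliminaries

We use two facts about Hilbert spaces without proof: bounded sequences have weakly convergent subsequences, and the norm is weakly lower semicontinuous.

The first lemma is standard (compare [14]). We include the proof because our sequences may take negative values.

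**Lemma 2.1.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum\alpha_n=\infty$. If a real sequence $\{a_n\}$ satisfies*
$$a_{n+1}\le(1-\alpha_n)a_n+o(\alpha_n), \tag{2.1}$$
*then $\limsup a_n\le0$.*

*Proof.* Given $\varepsilon>0$, there is an $N$ such that $a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon)$ for $n\ge N$. Hence $a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k)$, and the product tends to $0$. ∎

Let $E=H\times H$ with its usual inner product. Given $F,K:H\to H$, define
$$T(u,v)=(Fu-v,\;Kv+u). \tag{2.2}$$
The zeros of $T$ are exactly the pairs $(u,Fu)$ with $u+KFu=0$.

**Lemma 2.2.** *Let $F$ and $K$ be monotone, with $I+F$ and $I+K$ onto. Then $T$ is monotone. Moreover, if $p\in E$ satisfies*
$$\langle Ty,p-y\rangle\le0\qquad\text{for all }y\in E, \tag{2.3}$$
*then $Tp=0$.*

*Proof.* The map $T$ is the sum of the monotone map $(u,v)\mapsto(Fu,Kv)$ and the skew linear map $(u,v)\mapsto(-v,u)$, so it is monotone.

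Write $p=(u,v)$, and choose $y=(x,z)$ with $x+Fx=u+v$ and $z+Kz=v-u$. Put $(\xi,\eta)=p-y$. Then $Ty=(\xi+\eta,\eta-\xi)$, so (2.3) reads $\|\xi\|^2+\|\eta\|^2\le0$. Thus $y=p$ and $Ty=0$. ∎

## 3. Main Results

Throughout this section, $H$ is a real Hilbert space and $F,K:H\to H$ are everywhere defined maps such that:

(i) $F$ and $K$ are monotone;

(ii) $F$ and $K$ are bounded;

(iii) $I+F$ and $I+K$ are onto.

Condition (iii) is the case $s=1$ of the range condition. By (ii), the map $T$ is bounded.

**Theorem 3.1.** *Given $u_1,v_1\in H$, define $w_n=(u_n,v_n)$ by*
$$
\begin{aligned}
u_{n+1}&=u_n-\lambda_n(Fu_n-v_n)-\lambda_n\theta_n(u_n-u_1),\\
v_{n+1}&=v_n-\lambda_n(Kv_n+u_n)-\lambda_n\theta_n(v_n-v_1),
\end{aligned} \tag{3.1}
$$
*where $\lambda_n,\theta_n\in(0,1)$ satisfy*

(1) $\theta_n\to0$;

(2) $\sum\lambda_n\theta_n=\infty$ *and* $\lambda_n=o(\theta_n)$;

(3′) $\limsup\,(\theta_n-\theta_{n-1})/(\lambda_n\theta_n)\le0$.

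*Assume that (1.2) has a solution $u^*$, and put $w^*=(u^*,Fu^*)$. Fix any $n_0\ge1$ and any $r>0$ with $\|w_1-w^*\|\le r/2$ and $\|w_{n_0}-w^*\|\le r$. Set*
$$L=\frac{3r}{2}+\sup_{\|w-w^*\|\le r}\|Tw\|,\qquad d_0=\frac{3r^2}{4L^2}. \tag{3.2}$$

*If $\lambda_n\le d_0\theta_n$ for all $n\ge n_0$, then $\{w_n\}$ is bounded. Whenever $\{w_n\}$ is bounded, $u_n$ converges strongly to a solution $\bar u$ of (1.2), and $v_n$ converges strongly to $F\bar u$. The limit $(\bar u,F\bar u)$ is the zero of $T$ nearest to $w_1$.*

*Proof.* Put $\alpha_n=\lambda_n\theta_n$ and $g_n=Tw_n+\theta_n(w_n-w_1)$, so that $w_{n+1}=w_n-\lambda_ng_n$. For every $y\in E$,
$$\|w_{n+1}-y\|^2=\|w_n-y\|^2-2\lambda_n\langle Tw_n,w_n-y\rangle-2\alpha_n\langle w_n-w_1,w_n-y\rangle+\lambda_n^2\|g_n\|^2.$$
Monotonicity gives $\langle Tw_n,w_n-y\rangle\ge\langle Ty,w_n-y\rangle$. Also,
$$2\langle w_n-w_1,w_n-y\rangle=\|w_n-w_1\|^2+\|w_n-y\|^2-\|y-w_1\|^2.$$
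Hence
$$
\begin{aligned}
&\|w_{n+1}-y\|^2+2\lambda_n\langle Ty,w_n-y\rangle\\
&\qquad\le(1-\alpha_n)\|w_n-y\|^2+\alpha_n\big(\|y-w_1\|^2-\|w_n-w_1\|^2\big)+\lambda_n^2\|g_n\|^2.
\end{aligned} \tag{3.3}
$$

*Step 1. The step-size bound makes $\{w_n\}$ bounded.* Suppose that $n\ge n_0$ and $\|w_n-w^*\|\le r$. Then $\|g_n\|\le L$, so $\lambda_n^2\|g_n\|^2\le\alpha_nd_0L^2=\frac34\alpha_nr^2$. Taking $y=w^*$ in (3.3) gives
$$\|w_{n+1}-w^*\|^2\le(1-\alpha_n)r^2+\tfrac14\alpha_nr^2+\tfrac34\alpha_nr^2=r^2. \tag{3.4}$$
By induction, $\{w_n\}$ is bounded.

From now on we use only the boundedness of $\{w_n\}$, and not the step-size bound. Since $T$ is bounded, so is $\{g_n\}$, and (2) gives $\lambda_n^2\|g_n\|^2=o(\alpha_n)$.

*Step 2. Averaging produces a zero of $T$.* Define
$$m_1=w_1,\qquad m_{n+1}=(1-\alpha_n)m_n+\alpha_nw_n. \tag{3.5}$$
These points are convex combinations of the iterates, so they form a bounded sequence. Choose a subsequence along which $\|m_n-w_1\|$ tends to its lower limit and $m_n$ converges weakly, say to $p$. Then
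$$\|p-w_1\|\le\liminf_{n\to\infty}\|m_n-w_1\|. \tag{3.6}$$

Fix $y\in E$ and multiply (3.3) by $\theta_n$. Since $\theta_n\to0$, the last two terms on the right become $o(\alpha_n)$. In the first term on the right, use $\theta_n\le\theta_{n-1}+o(\alpha_n)$, which is (3′). This gives
$$\theta_n\|w_{n+1}-y\|^2+2\alpha_n\langle Ty,w_n-y\rangle\le(1-\alpha_n)\theta_{n-1}\|w_n-y\|^2+o(\alpha_n). \tag{3.7}$$
Add $2(1-\alpha_n)\langle Ty,m_n-y\rangle$ to both sides. By (3.5), the result is exactly (2.1) for
$$a_n=\theta_{n-1}\|w_n-y\|^2+2\langle Ty,m_n-y\rangle,\qquad n\ge2. \tag{3.8}$$
Lemma 2.1 yields $2\langle Ty,p-y\rangle\le\limsup a_n\le0$. As $y$ was arbitrary, Lemma 2.2 gives $Tp=0$.

*Step 3. The iterates converge strongly to $p$.* Let $y$ be any zero of $T$. By convexity,
$$\|m_{n+1}-w_1\|^2\le(1-\alpha_n)\|m_n-w_1\|^2+\alpha_n\|w_n-w_1\|^2.$$
Add this to (3.3). The terms $\alpha_n\|w_n-w_1\|^2$ cancel, so
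$$b_n=\|w_n-y\|^2+\|m_n-w_1\|^2-\|y-w_1\|^2$$
satisfies $b_{n+1}\le(1-\alpha_n)b_n+o(\alpha_n)$. Lemma 2.1 and (3.6) now give
$$\limsup_{n\to\infty}\|w_n-y\|^2\le\|y-w_1\|^2-\|p-w_1\|^2. \tag{3.9}$$
Taking $y=p$ shows that $w_n\to p$. For any other zero $y$, the left side of (3.9) is then $\|p-y\|^2>0$, so $p$ is the zero nearest to $w_1$. Finally, $Tp=0$ means that $p=(\bar u,F\bar u)$ with $\bar u+KF\bar u=0$. ∎

**Corollary 3.2.** *Assume (i)–(iii), (1), (2) and (3′), and let (1.2) be solvable. Suppose also that $\|Fx\|+\|Kx\|\le c(1+\|x\|)$ for some $c$ and all $x\in H$, as holds when $F$ and $K$ are Lipschitz. Then, for all $u_1,v_1\in H$, the sequence $\{u_n\}$ in (3.1) converges strongly to a solution of (1.2). No bound involving $d_0$ is needed.*

*Proof.* There is a constant $C$ with $\|g_n\|^2\le C(1+\|w_n-w^*\|^2)$ for all $n$. By (2), $C\lambda_n^2\le\alpha_n/2$ for large $n$. For these $n$, inequality (3.3) gives
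$$\|w_{n+1}-w^*\|^2\le\Big(1-\frac{\alpha_n}2\Big)\|w_n-w^*\|^2+\frac{\alpha_n}2\big(2\|w^*-w_1\|^2+1\big).$$
Thus $\{w_n\}$ is bounded, and Theorem 3.1 applies. ∎

For comparison, we state the result of Chidume and Djitte, with the quantifiers in the order used in their proof.

**Theorem CD** ([4, Theorem 3.1]). *Let $F,K:H\to H$ be bounded monotone maps satisfying the range condition, and let (1.2) be solvable. Let $\lambda_n,\theta_n\in(0,1)$ satisfy (1), (2) and*

(3) $\displaystyle\lim_{n\to\infty}\frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}=0.$

*Define $u_n,v_n$ by (3.1), and fix $n_0\ge1$. There is a constant $d_0>0$, determined by $F$, $K$, a solution, $w_1$ and $w_{n_0}$, with the following property: if $\lambda_n\le d_0\theta_n$ for all $n\ge n_0$, then $u_n$ converges strongly to a solution of (1.2).*

**Remark 3.3.** Theorem 3.1 contains Theorem CD. Indeed, (3) says that $|\theta_n-\theta_{n-1}|=o(\lambda_n\theta_n^2)$, whereas (3′) asks only for $\theta_n-\theta_{n-1}\le o(\lambda_n\theta_n)$.

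Nothing is lost in the constant either. Let $S$ be the supremum in (3.2). For the same $r$, the proof in [4] uses the constant $r^2/(4M)$, where the number $M$ defined there satisfies $M\ge S^2+2r^2$. By the Cauchy–Schwarz inequality,
$$L^2=\big(S+\tfrac32r\big)^2\le\tfrac{17}8(S^2+2r^2)\le3M.$$
Hence the constant $d_0$ in (3.2) is at least $r^2/(4M)$.

**Remark 3.4.** The wording in [4] could also be read as allowing $n_0$ to be chosen after $d_0$. Since $\lambda_n=o(\theta_n)$, the step-size bound would then hold automatically, and the resulting statement is false. Take
$$H=\mathbb R,\quad Fu=u^3,\quad K=0,\quad (u_1,v_1)=(4,0),\quad\lambda_n=(n+1)^{-1/2},\quad\theta_n=(n+1)^{-1/4}.$$
Both maps are bounded and monotone and satisfy the range condition. Conditions (1)–(3) hold, and $0$ solves (1.2).

We claim that $|u_n|\ge2^{n+1}$ and $|v_n|\le|u_n|$ for all $n$. This is true for $n=1$. If it is true for $n$, then $\lambda_nu_n^2\ge4$, and so
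$$|u_{n+1}|\ge\lambda_n|u_n|^3-|v_n|-|(1-\alpha_n)u_n+\alpha_nu_1|\ge2|u_n|\ge|v_n|+|u_n|\ge|v_{n+1}|.$$
The claim follows, and $\{u_n\}$ diverges. For maps of at most linear growth, Corollary 3.2 shows that the stronger reading is true.

**Remark 3.5.** The proof in [4] needs the range condition for $T$, Reich's theorem, an estimate of $\|z_{\theta_n}-z_{\theta_{n-1}}\|$, and a recursion for the distance from the iterates to these moving points. None of these is used or reproved above. Surjectivity enters only in Lemma 2.2, through one equation for $F$ and one for $K$.

**Remark 3.6.** Condition (3′) holds for every nonincreasing sequence $\{\theta_n\}$. For example, take $n_0=1$, so that $d_0$ does not depend on the parameters, and let
$$\lambda_n=c(n+1)^{-a},\qquad\theta_n=(n+1)^{-b},$$
where $0<b<a$, $a+b\le1$ and $0<c\le\min\{1,d_0\}$. These sequences satisfy all the parameter conditions of Theorem 3.1. When $a+b=1$, the quotient in (3) tends to $b/c\ne0$, so Theorem CD does not cover that case.
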